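\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathbb F}
\newcommand{\Lcone}{\mathcal L}
\newcommand{\Aff}{\mathcal A}
\newcommand{\Tan}{\mathcal T}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Rot}{Rot}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Arw}{Arw}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inter}{int}

\title{The Price of Symmetry in Exact Extended Duals\\
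for Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ordinary dual of a second-order cone program is invariant under every
automorphism of the cone, but it need not be exact.  Hu recently gave an exact
dual that uses only Lorentz cones, but it depends on a choice of coordinates.
We prove that this dependence is unavoidable among extended duals, that is,
duals in which the primal equations enter only through linear combinations
with free multipliers.  With no restriction on size, a rotation-invariant
exact extended dual over Lorentz cones exists if and only if every primal
Lorentz cone has dimension at most three.  The same threshold holds for
infeasibility certificates of this kind.  More generally, we determine all
compact groups that such a dual can respect.  We then allow arbitrary
symmetric cones in the dual.  If the largest primal Lorentz cone has dimension
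\(n\geq12\), rotation invariance requires a matrix block of order \(n\), and
order \(n\) suffices.  If two primal cones have this dimension, the order
needed for invariance under all automorphisms is \(\Theta(2^{n/2})\); our
bounds differ by a factor of four.
\end{abstract}

\section{Introduction}

The ordinary dual of a conic program does not depend on coordinates.  If the
primal data are transformed by an automorphism of the cone, the dual variables
undergo a linear change and the dual keeps its form.  This property underlies
the scaling of interior-point methods \cite{NT} and the reduction of symmetric
instances by averaging.  The ordinary dual, however, can have a gap or an
unattained value when no constraint qualification holds.

In semidefinite programming the defect can be repaired without choosing
coordinates.  Ramana's dual \cite{Ramana} is exact, is a semidefinite program,
and is invariant under orthogonal changes of basis.  For second-order cone
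programming (SOCP), P\'olik and Terlaky \cite{PT} asked for an exact dual over
Lorentz cones alone, and Hu \cite{Hu} recently found one.  His formulation has
separate conic variables for each pair of coordinate axes.  It respects signed
permutations of the axes, but not rotations.

We show that no redesign within the same framework can recover the rotations.
For SOCP with a cone of dimension at least four, one can have any two of
exactness, Lorentz-cone constraints, and rotation invariance, but not all
three.  We also determine how much compact symmetry can be kept, and how large
the cones must become in order to keep more.

\subsection{Problem setting}
\label{sec:setting}

Let \(K=K_1\times\cdots\times K_\nu\subseteq\R^N\), where each \emph{factor}
\(K_j\) is \(\R_+\) or a Lorentz cone
\(\Lcone_n=\{(x_0,\bar x)\in\R\times\R^{n-1}:x_0\geq\|\bar x\|\}\) with
\(n\geq3\).  We regard \(\Lcone_2\) as \(\R_+^2\).  The primal program is
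\begin{equation}
 (P)\qquad \inf\{\langle c,x\rangle:Ax=b,\ x\in K\},
 \qquad A\in\R^{m\times N}.
 \label{eq:primal}
\end{equation}

An \emph{extended dual} for \(K\) consists of the following objects, none of
which depends on \((A,b,c)\):
\begin{itemize}[leftmargin=2.2em]
\item a finite-dimensional space \(Z=Z_0\times Z_1\times\cdots\times Z_r\) and
a cone \(C=Z_0\times C_1\times\cdots\times C_r\), where \(Z_0\) holds the free
variables and each \emph{block} \(C_i\subseteq Z_i\) is an irreducible
symmetric cone;
\item an affine subspace \(\Aff\subseteq Z\);
\item linear maps \(\beta:Z\to\R\), \(\gamma:Z\to\R^N\), and
\(Y:Z\to\R^{(N+1)\times k}\), for some \(k\).
\end{itemize}
It assigns to \((P)\) the program
\begin{equation}
 (D)\qquad
 \sup\bigl\{\beta(\xi):\ \xi\in C\cap\Aff,\ \ \gamma(\xi)=c,\ \
 Y(\xi)=[A\ \ b]^T\Lambda,\ \ \Lambda\in\R^{m\times k}\bigr\}.
 \label{eq:dual}
\end{equation}
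Thus \((D)\) forms \(k\) linear combinations of the primal equations and
subjects them, the objective vector, and the claimed bound to an arbitrary
fixed conic system.  The ordinary dual and Hu's dual have this form.  The
extended dual is \emph{exact} if, for all data, every feasible point of
\((D)\) gives a lower bound for \((P)\), and \((D)\) attains the primal value
whenever that value is finite.  It is \emph{in SOCP form} if every block is a
scalar or Lorentz cone.

Let \(G\) be a closed subgroup of the automorphism group \(\Aut(K)\).  The
extended dual is \emph{\(G\)-invariant} if \(G\) has a continuous linear action
on \(Z\) that preserves \(C\) and \(\Aff\), and a continuous representation
\(\pi\) on \(\R^k\), such that
\begin{equation}
 \beta(g\xi)=\beta(\xi),\qquad \gamma(g\xi)=g\gamma(\xi),\qquad
 Y(g\xi)=\begin{pmatrix}g&0\\0&1\end{pmatrix}Y(\xi)\,\pi(g)^T.
 \label{eq:invariance}
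\end{equation}
The substitution \(x=g^Tx'\) turns the data \((A,b,c)\) into \((Ag^T,b,gc)\).
By \eqref{eq:invariance}, the map
\((\xi,\Lambda)\mapsto(g\xi,\Lambda\pi(g)^T)\) then identifies the two duals.
We say that the \emph{multipliers are scalar} if \(\pi\) is trivial.  A
nontrivial \(\pi\) allows multipliers that transform as vectors or tensors.

The \emph{rotation group} \(\Rot(K)\) is the product, over the Lorentz factors
\(\Lcone_n\), of the groups \(\SO(n-1)\) acting on \(\bar x\).

\subsection{Main results and implications}

There are three groups of results.  The lower bounds place no limit on the
number of blocks, free variables, or multipliers.
\begin{enumerate}[leftmargin=2.2em]
\item Let \(G\) be a closed group of orthogonal automorphisms of \(K\).
Theorem~\ref{thm:compact} shows that a \(G\)-invariant exact extended dual in
SOCP form exists if and only if, in each Lorentz factor, \(\bar x\) splits
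into real, complex, and quaternionic coordinates on which the identity
component of \(G\) acts by unit scalars.  For \(G=\Rot(K)\), this means that
all factors have dimension at most three.  Theorem~\ref{thm:farkas} proves the
same dimension threshold for infeasibility certificates.
\item Suppose that the largest factor is \(\Lcone_n\) with \(n\geq12\).
Theorem~\ref{thm:rotation} shows that every rotation-invariant exact extended
dual has a block of Jordan rank at least \(n\), and that rank \(n\) is enough.
In this measure, nothing improves on the arrow matrix that embeds SOCP in
semidefinite programming.
\item Suppose in addition that \(\Lcone_n\) occurs twice, or that the
multipliers are scalar.  Theorem~\ref{thm:full} shows that invariance under
\(\Aut(K)\) requires a block of rank at least \(2^{\lfloor(n-3)/2\rfloor}\),
and that rank \(2^{\lfloor(n+1)/2\rfloor}\) is enough.
\end{enumerate}
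Table~\ref{tab:summary} collects the results for two cones.  The cost comes
from the combination of exactness and symmetry: the ordinary dual is
\(\Aut(K)\)-invariant and has linear size, and Hu's dual is exact and has
polynomial size.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Required invariance & Least possible largest block rank & Source\\
\midrule
None & \(2\) & \cite{Hu}\\
\(\Rot(K)\) & \(n\) & Theorem~\ref{thm:rotation}\\
\(\Aut(K)\) & between \(2^{\lfloor(n-3)/2\rfloor}\) and
 \(2^{\lfloor(n+1)/2\rfloor}\) & Theorem~\ref{thm:full}\\
\bottomrule
\end{tabular}
\caption{Exact extended duals for \(K=\Lcone_n\times\Lcone_n\), \(n\geq12\).}
\label{tab:summary}
\end{table}

\subsection{Relation to prior work}

The closest work is Hu's construction \cite{Hu}.  It rests on Pataki's
principle \cite[Corollary~3]{Pataki} that an exact dual needs tangent spaces
only up to rescaling.  All of our upper bounds use the same principle.  Our
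lower bounds do not assume that the dual encodes tangent spaces or facial
reduction.

The cost of symmetry in extended formulations was first studied by Yannakakis
\cite{Yannakakis}.  Kaibel, Pashkovich, and Theis \cite{KPT} separated
symmetric from unrestricted linear formulations.  Gouveia, Parrilo, and Thomas
\cite{GPT} treated symmetric lifts over general cones, and Fawzi, Saunderson,
and Parrilo \cite{FSP} proved exponential bounds for equivariant semidefinite
lifts of polytopes.  Definition~\eqref{eq:invariance} adapts their notion to
duals, and averaging over a stabilizer is a standard device in that
literature.  To our knowledge, symmetry of exact duals has not been studied.
Section~\ref{sec:related} gives further comparisons.

\subsection{Organization}

Section~\ref{sec:prelim} collects facts on symmetric cones, representations,
and tangent lifts.  Section~\ref{sec:main} proves the lower bounds and the
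matching constructions, and ends with infeasibility certificates.
Section~\ref{sec:related} compares the results with earlier ones and describes
their limits.

\section{Conic preliminaries and group actions}
\label{sec:prelim}

We write \(e_0,\ldots,e_{n-1}\) for the coordinate vectors of a factor
\(\Lcone_n\), and regard them as vectors of \(\R^N\) by padding with zeros.
Put \(E=\Span\{e_1,\ldots,e_{n-1}\}\).  The identity component of a group \(G\)
is \(G^0\), and its Lie algebra is \(\mathfrak g\).

A point \(x\) \emph{satisfies} a vector \((y,t)\in\R^N\times\R\) if
\(\langle y,x\rangle=t\).  For an exact extended dual,
\begin{equation}
 \langle\gamma(\xi),x\rangle\geq\beta(\xi)
 \quad\text{whenever \(\xi\in C\cap\Aff\) and \(x\in K\) satisfies all columns
 of \(Y(\xi)\).}
 \label{eq:sound}
\end{equation}
This is weak duality for the instance with objective \(\gamma(\xi)\) whose
equations form a basis of the column space of \(Y(\xi)\).

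\subsection{Symmetric cones and averaging}

We use the following facts on symmetric cones; see \cite{FK}.  The irreducible
ones are \(\R_+\) (rank one), the Lorentz cones (rank two), the \emph{matrix
cones} of positive semidefinite Hermitian \(s\times s\) matrices over
\(\FF\in\{\R,\CC,\HH\}\) with \(s\geq3\) (rank \(s\)), and one exceptional cone
(rank three).  All their faces are exposed.
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=3em]
\item \label{S:lorentz} The nonzero proper faces of \(\Lcone_n\) are rays, and
\(\Aut(\Lcone_n)^0=\R_{>0}\times\SO^0(1,n-1)\).  The group \(\Aut(K)\) has
finitely many components.
\item \label{S:matrix} A face of a matrix cone consists of its matrices with
range in a given \(\FF\)-subspace of \(\FF^s\).  If a connected semisimple
group acts by automorphisms, its Lie algebra acts by
\(S\mapsto\rho(X)S+S\rho(X)^*\) for an \(\FF\)-linear representation \(\rho\)
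on \(\FF^s\).
\item \label{S:exceptional} Compact groups of automorphisms of the exceptional
cone have dimension at most \(52\).  For \(d\geq11\), the algebra
\(\mathfrak{so}(d)\) is simple of dimension at least \(55\), so \(\SO(d)\) can
act on this cone only trivially.
\end{enumerate}
In \ref{S:matrix}, we can view \(\rho\) as a complex representation of
dimension at most \(2s\), complexifying if \(\FF=\R\).

Suppose that a connected group \(G\) acts on \(Z\) and preserves \(C\) and
\(\Aff\).  It preserves the lineality space \(Z_0\) and acts on \(Z/Z_0\).
Automorphisms of a product of irreducible cones permute the blocks, and \(G\)
is connected, so it preserves each block.  Thus \(G\) acts on each \(Z_i\),
\(i\geq1\), and \((g\xi)_i=g\xi_i\).  The direction space \(\Aff_0\) of
\(\Aff\) is invariant, and \(X\xi\in\Aff_0\) for \(X\in\mathfrak g\) and
\(\xi\in\Aff\).

Let \(H\subseteq G\) be a compact subgroup and let \(\xi\in C\cap\Aff\).  Put
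\(\bar\xi=\int_Hh\xi\,dh\in C\cap\Aff\), using normalized Haar measure.  Let
\(F_i\) be the smallest face of \(C_i\) containing \(\bar\xi_i\).  We call
block \(i\) \emph{tight} if \(\bar\xi_i\notin\inter C_i\).

\begin{lemma}[Averaging]
\label{lem:average}
The face \(F_i\) is \(H\)-invariant and contains \(h\xi_i\) for all
\(h\in H\).  If block \(i\) is tight and has rank at most two, then \(H\) fixes
\(\xi_i\).
\end{lemma}

\begin{proof}
The face is invariant because \(H\) fixes \(\bar\xi_i\).  Let \(\ell\) be a
functional that is nonnegative on \(C_i\) and exposes \(F_i\).  The function
\(h\mapsto\ell(h\xi_i)\) is continuous, is nonnegative, and has integral zero.
Hence it vanishes.  In a tight block of rank at most two,
\(F_i=\R_+\bar\xi_i\), and \(H\) fixes this set pointwise.
\end{proof}

\subsection{Small representations of orthogonal groups}

By Weyl's formula, the dimension of an irreducible complex representation
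increases with each coefficient of its highest weight in the basis of
fundamental weights.  The fundamental representations of
\(\mathfrak{so}(d,\CC)\), \(d\geq7\), are exterior powers \(\Lambda^j\CC^d\)
with \(j<d/2\), and one or two spin representations of dimension
\(2^{\lfloor(d-1)/2\rfloor}\).  An irreducible representation whose highest
weight involves no spin weight has only integer weights in the standard
coordinates.  See \cite[Lectures~18--20 and~24]{FH}.

Let \(B=e_0e_1^T+e_1e_0^T\in\mathfrak{so}(1,n-1)\).  It generates a hyperbolic
rotation, or \emph{boost}.  It lies in a Cartan subalgebra of
\(\mathfrak{so}(n,\CC)\), and the value of a weight at \(B\) is the first
standard coordinate of that weight.  We need three facts.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=3em]
\item \label{R:vector} For \(d\geq11\), a complex representation of
\(\mathfrak{so}(d)\) of dimension at most \(2d\) is a sum of trivial
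representations and copies of \(\CC^d\).  Indeed, the other fundamental
representations and the traceless symmetric square have dimension above
\(2d\).
\item \label{R:spin} For \(n\geq12\), in a complex representation of
\(\mathfrak{so}(1,n-1)\) of dimension below \(2^{\lfloor(n-1)/2\rfloor}\), the
element \(B\) is diagonalizable with integer eigenvalues.  Indeed, no highest
weight can involve a spin weight.
\item \label{R:group} For \(n\geq3\), in a nonzero finite-dimensional
representation of the \emph{group} \(\SO^0(1,n-1)\), the element \(B\) is
diagonalizable with spectrum \(\{-l,-l+1,\ldots,l\}\) for an integer
\(l\geq0\).  This follows by restriction to
\(\SO^0(1,2)\cong\mathrm{PSL}_2(\R)\).
\end{enumerate}

\subsection{Tangent lifts}

For \(u\in K\), put \(\tan(u)=(K\cap u^\perp)^\perp\).  In \(\Lcone_n\), this
space is \(\{0\}\) at the origin, \(\R^n\) at interior points, and
\((e_0-\theta)^\perp\) at \(e_0+\theta\) for a unit vector \(\theta\in E\).  It
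satisfies \(\tan(u)+\tan(v)\subseteq\tan(u+v)\), and \(g\tan(u)=\tan(gu)\) for
\(g\in\Aut(K)\).

A \emph{tangent lift} of \(K\) is a description of a cone
\(\Tan\subseteq\R^N\times\R^N\) as a linear image of \(C'\cap L\), where \(C'\)
is a cone of the same kind as \(C\) and \(L\) is a linear subspace, such that
\begin{enumerate}[label=\textup{(T\arabic*)},leftmargin=3em]
\item \label{T:contain} if \((u,z)\in\Tan\), then \(u\in K\) and
\(z\in\tan(u)\);
\item \label{T:rescale} if \(u\in K\) and \(z\in\tan(u)\), then
\((Mu,z)\in\Tan\) for some \(M>0\).
\end{enumerate}
The lift is \emph{\(G\)-equivariant} if \(G\) acts continuously and linearly on
its variables, preserves \(C'\) and \(L\), and commutes with the map to
\(\R^N\times\R^N\).  By \ref{T:rescale}, \(\Tan\) contains \(K\times\{0\}\), so
\ref{T:rescale} holds for all large \(M\).  Hence tangent lifts of the factors
combine into one of \(K\).  For a factor \(\R_+\) we always use \(|z|\leq u\).

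The following result is Pataki's \cite[Corollary~3]{Pataki}.  In this form it
is proved in \cite[Lemma~3.4 and Theorem~3.5]{Hu}, where the proof of exactness
uses only \ref{T:contain} and \ref{T:rescale}.

\begin{proposition}[Pataki's principle]
\label{prop:pataki}
Let \(\Tan\) satisfy \ref{T:contain} and \ref{T:rescale}, and let \(T\) be the
sum of the ranks of the factors of \(K\).  Then the following dual of \((P)\)
is exact:
\begin{equation}
\begin{aligned}
 \sup\quad& b^T\eta\\
 \text{subject to}\quad
 &q_j+z_j=A^T\lambda_j,\quad b^T\lambda_j=0,\quad (q_j,z_{j+1})\in\Tan
   &&(1\leq j\leq T),\\
 &q_{T+1}+z_{T+1}=c-A^T\eta,\quad q_{T+1}\in K,\quad z_1=0.
\end{aligned}
\label{eq:pataki}
\end{equation}
\end{proposition}

\begin{corollary}[From equivariant lifts to invariant duals]
\label{cor:lift}
Let \(G\subseteq\Aut(K)\) be closed with finitely many components.  If \(K\)
has a \(G^0\)-equivariant tangent lift, then it has a \(G\)-invariant exact
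extended dual with scalar multipliers.  The blocks of this dual are copies of
blocks of the lift and of factors of \(K\).
\end{corollary}

\begin{proof}
Let \(g_1,\ldots,g_t\) represent \(G/G^0\).  The cone \(\sum_lg_l\Tan\)
satisfies \ref{T:contain} and \ref{T:rescale}, and is described by \(t\) copies
\(\zeta_1,\ldots,\zeta_t\) of the variables of the lift.  If \(gg_l=g_{l'}h\)
with \(h\in G^0\), let \(g\) put \(h\zeta_l\) in position \(l'\).  This makes
the new lift \(G\)-equivariant.

Use it in \eqref{eq:pataki}.  Let \(\xi\) consist of the vectors \(q_j,z_j\),
the variables of the lifts, and a free pair \((y,y')\in\R^N\times\R\) that
stands for \((A^T\eta,b^T\eta)\).  Put \(\beta(\xi)=y'\) and
\(\gamma(\xi)=y+q_{T+1}+z_{T+1}\).  Let \(Y(\xi)\) have the columns \((y,y')\)
and \((q_j+z_j,0)\) for \(j\leq T\).  This writes \eqref{eq:pataki} in the form
\eqref{eq:dual}, and \eqref{eq:invariance} holds with \(\pi\) trivial.
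\end{proof}

\section{Invariant exact duals and infeasibility certificates}
\label{sec:main}

Each lower bound starts from a valid certificate for a simple degenerate
instance.  We use the group to change the certificate without leaving
\(C\cap\Aff\), and arrive at a certificate for a false statement.

\subsection{A perturbation lemma}

Let \(G\) be a connected closed group of orthogonal automorphisms of \(K\).  In
each Lorentz factor it fixes \(e_0\) and preserves \(E\).  Fix such a factor, a
unit vector \(\theta\in E\), and a vector \(p\in E\) orthogonal to \(\theta\).
Let \(H\) be the stabilizer of \(\theta\) in \(G\).  The instance
\begin{equation}
 \inf\{\langle p,x\rangle:\langle e_0+\theta,x\rangle=0,\ x\in K\}
 \label{eq:test}
\end{equation}
has value zero, because its equation confines the chosen factor of \(x\) to the
ray through \(e_0-\theta\).  Given a \(G\)-invariant exact extended dual, let
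\(\xi\) be an optimal dual point for \eqref{eq:test}.  Define \(\bar\xi\) and
the tight blocks by averaging over \(H\), and put
\[
 \Delta=\Span\{h\xi-\xi:h\in H\}\subseteq\Aff_0.
\]

\begin{lemma}[Perturbation]
\label{lem:perturb}
If \(\delta\in\Delta\) vanishes on every tight block, then
\(\langle\gamma(\delta),X\theta\rangle=0\) for all \(X\in\mathfrak g\).
\end{lemma}

\begin{proof}
The vector \(X\delta\) lies in \(\Aff_0\).  It vanishes on every tight block,
since \((X\delta)_i=X\delta_i\).  On the other blocks \(\bar\xi\) is interior.
Thus \(\xi'=\bar\xi+\varepsilon X\delta\) lies in \(C\cap\Aff\) for all small
\(\varepsilon\) of either sign.  Invariance of \(\beta\) gives
\(\beta(\xi')=\beta(\xi)=0\).

For \(h\in H\), all columns of \(Y(h\xi)\) are multiples of \((e_0+\theta,0)\).
The same is then true of \(Y(\bar\xi)\) and \(Y(\delta)\).  Differentiating
\eqref{eq:invariance} shows that the columns of \(Y(X\delta)\) lie in the span
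of \((e_0+\theta,0)\) and \((X\theta,0)\).  Since \(X\) is skew-symmetric, the
point \(x=e_0-\theta\in K\) satisfies both vectors.

The vector \(\gamma(\bar\xi)=\int_Hhp\,dh\) is orthogonal to \(x\).  Hence
\eqref{eq:sound} gives
\[
 0\leq\langle\gamma(\xi'),x\rangle
 =\varepsilon\langle X\gamma(\delta),e_0-\theta\rangle
 =\varepsilon\langle\gamma(\delta),X\theta\rangle .
\]
Both signs of \(\varepsilon\) are allowed, so the last inner product is zero.
\end{proof}

\subsection{Compact symmetry in SOCP form}

Call a closed group \(G\) of orthogonal automorphisms of \(K\) \emph{diagonal}
if the following holds in each Lorentz factor.  The space \(E\) is an
orthogonal sum of \(G^0\)-invariant subspaces \(U_a\), and each \(U_a\) can be
identified isometrically with \(\R\), \(\CC\), or \(\HH\) so that \(G^0\) acts
on it by left multiplication with scalars of modulus one.  The restriction to
orthogonal groups is only a normalization, since every compact subgroup of
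\(\Aut(K)\) is conjugate in \(\Aut(K)\) to an orthogonal one.

\begin{proposition}[A tangent lift for diagonal groups]
\label{prop:diagonal}
If \(G\) is diagonal, then \(K\) has a \(G^0\)-equivariant tangent lift over
scalar and Lorentz cones.
\end{proposition}

\begin{proof}
It suffices to treat one factor \(\Lcone_n\).  Let \(P_a\) be the orthogonal
projection onto \(U_a\).  Let \(\mathcal J_a\) be the set of right
multiplications on \(U_a\) by the standard imaginary units; it has zero, one,
or three elements.  These maps are skew-symmetric and commute with \(G^0\).
For nonzero \(w\in U_a\), the vectors \(w\) and \(Jw\), \(J\in\mathcal J_a\),
span \(U_a\).

We use a grouped version of the separable lift of the Lorentz cone
\cite{VDHL}:
\[
 Q=\Bigl\{(v,t):\ \sum_at_a=v_0,\quad t_a\geq0,\quad
 \|P_av\|^2\leq v_0t_a\ \text{ for all }a\Bigr\}.
\]
The inequalities say that \((v_0+t_a,\,v_0-t_a,\,2P_av)\) lies in a Lorentz
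cone.  The group \(G^0\) acts on this cone if it acts trivially on \(t\).
Summing the inequalities shows that \(v\in\Lcone_n\).  If
\(v=v_0(e_0+\theta)\) with \(v_0>0\) and \(\|\theta\|=1\), they must all be
equalities, so
\begin{equation}
 (v,t)\in Q\quad\Longleftrightarrow\quad
 t_a=v_0\|P_a\theta\|^2\ \text{ for all }a.
 \label{eq:t}
\end{equation}
Let \(\Tan\) be the Minkowski sum of \(\Lcone_n\times\{0\}\) and the following
cones, one for each choice of \(a\), of the sign, and of \(J\in\mathcal J_a\):
\begin{align}
 &\{(v,\pm(t_ae_0+P_av)):(v,t)\in Q\},\label{eq:fam1}\\
 &\{(v,\pm JP_av):(v,t)\in Q\},\label{eq:fam2}\\
 &\{(v,w):(v,t)\in Q,\ t_a=0,\ w\in U_a,\ \|w\|\leq v_0\}.\label{eq:fam3}
\end{align}
This description is \(G^0\)-equivariant.

It is enough to check \ref{T:contain} for each summand.  If \(v=0\), the second
component is zero.  If \(v\) is interior, there is nothing to check.  If
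\(v=v_0(e_0+\theta)\) is a nonzero boundary point, the second component is
orthogonal to \(e_0-\theta\).  This follows from \eqref{eq:t} in
\eqref{eq:fam1}, from skew symmetry in \eqref{eq:fam2}, and from
\(P_a\theta=0\) in \eqref{eq:fam3}.

For \ref{T:rescale}, let \(S(u)\) be the set of \(z\) with \((Mu,z)\in\Tan\)
for some \(M>0\).  It is a linear subspace for each \(u\in\Lcone_n\).  If
\(u=e_0+\theta\) with \(\|\theta\|=1\), it contains
\(\langle w,\theta\rangle e_0+w\) for every \(a\) and every \(w\in U_a\).  Use
\eqref{eq:fam1} and \eqref{eq:fam2} when \(P_a\theta\neq0\), and
\eqref{eq:fam3} otherwise.  These vectors span \(\tan(u)\).  If \(u\) is
interior and \(v\in\Lcone_n\), then \(Mu-v\in\Lcone_n\) for large \(M\), so
\(S(u)\supseteq S(v)\).  Thus \(S(u)\) contains two distinct hyperplanes and
equals \(\R^n\).  The case \(u=0\) is immediate.
\end{proof}

\begin{theorem}[Compact symmetry in SOCP form]
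\label{thm:compact}
Let \(G\) be a closed group of orthogonal automorphisms of \(K\).  Then \(K\)
has a \(G\)-invariant exact extended dual in SOCP form if and only if \(G\) is
diagonal.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:diagonal} and
Corollary~\ref{cor:lift}.

For necessity, we may replace \(G\) by \(G^0\).  Fix a Lorentz factor and split
\(E\) orthogonally into irreducible subspaces.  Let \(U\) be one of them, let
\(\theta\in U\) be a unit vector, and let \(h\in G\) fix \(\theta\).  For
\(X\in\mathfrak g\), consider \eqref{eq:test} with \(p=X\theta\).  By
Lemma~\ref{lem:average}, \(\delta=h\xi-\xi\) vanishes on every tight block.
Lemma~\ref{lem:perturb} gives \(\langle hp-p,p\rangle=0\).  Since
\(\|hp\|=\|p\|\), it follows that \(hp=p\).

Thus \(h\) restricts to an isometry of the connected Riemannian manifold
\(G\theta\) that fixes \(\theta\) and every tangent vector at \(\theta\).  Such
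an isometry is the identity.  The orbit spans \(U\), so \(h\) is the identity
on \(U\).  We have shown that the image \(G_U\) of \(G\) in the orthogonal
group of \(U\) acts freely on the unit sphere of \(U\).

If \(G_U\) is trivial, then \(U\cong\R\).  Otherwise a maximal torus of \(G_U\)
is nontrivial.  By freeness it fixes no nonzero vector, and \(U\) is a sum of
planes on each of which it acts by an injective character.  So the torus is a
circle, and all weights of \(U\) are \(\pm1\).  The compact connected groups of
rank one are \(\mathrm U(1)\), \(\mathrm{SU}(2)\), and \(\SO(3)\).  The last is
excluded because its irreducible representations have a zero weight.  For
\(\mathrm U(1)\), the only real irreducible representation with weights
\(\pm1\) is \(\CC\).  For \(\mathrm{SU}(2)\), the group of unit quaternions, it
is \(\HH\) with left multiplication.  Hence \(G\) is diagonal.
\end{proof}

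\begin{corollary}[No rotation-invariant exact dual in SOCP form]
\label{cor:norotation}
The cone \(K\) has a \(\Rot(K)\)-invariant exact extended dual in SOCP form if
and only if every factor has dimension at most three.
\end{corollary}

\begin{proof}
The group \(\SO(2)\) acts on \(\CC\) by unit scalars.  For \(d\geq3\), the group
\(\SO(d)\) is irreducible on \(\R^d\) and does not act freely on the sphere.
\end{proof}

\begin{example}[Treating all boundary rays alike]
Let \(K=\Lcone_n\), and ask only for invariance under some closed orthogonal
group that is transitive on the boundary rays.  Its identity component is then
transitive on the unit sphere of \(E\), and so is irreducible on \(E\).  By
Theorem~\ref{thm:compact}, an exact extended dual in SOCP form with such a
symmetry exists precisely for \(n=3\) and \(n=5\).  The groups are the unit
complex numbers and the unit quaternions.
\end{example}

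\subsection{Rotation invariance over symmetric cones}

\begin{theorem}[The rank needed for rotation invariance]
\label{thm:rotation}
Suppose that the largest factor of \(K\) is \(\Lcone_n\) with \(n\geq12\).
Every \(\Rot(K)\)-invariant exact extended dual has a block of rank at least
\(n\).  There is one whose blocks all have rank at most \(n\).
\end{theorem}

\begin{proof}
Put \(d=n-1\), and suppose that all blocks have rank at most \(d\).  Let
\(G=\SO(d)\) act on a largest factor.  Consider \eqref{eq:test} with
\(\theta=e_1\) and \(p=e_2\).  The stabilizer is \(H=\SO(d-1)\).  Let
\(W=\Span\{e_2,\ldots,e_d\}\) be its vector representation and \(\chi\) the
character of \(W\).  The \(W\)-isotypic component of \(\xi\) is
\[
 \delta=(d-1)\int_H\chi(h)\,h\xi\,dh.
\]
Since \(\int_H\chi=0\), we have \(\delta\in\Delta\).  Since \(e_2\in W\), we
have \(\gamma(\delta)=e_2\).  We claim that \(\delta\) vanishes on every tight
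block.  Lemma~\ref{lem:perturb}, applied to an \(X\) with \(Xe_1=e_2\), then
gives a contradiction.

We have \(\delta_i=0\) whenever \(H\) fixes \(\xi_i\).  By
Lemma~\ref{lem:average} and \ref{S:exceptional}, it remains to treat a tight
matrix block of order \(s\leq d\) on which \(G\) acts nontrivially.  By
\ref{S:matrix} and \ref{R:vector}, the real representation \(\FF^s\) is a sum
of trivial representations and at least one copy of \(\R^d\).  The
representation \(\R^d\) is absolutely irreducible, so its isotypic component is
\(\R^d\otimes_\R\operatorname{Hom}_{\mathfrak g}(\R^d,\FF^s)\).  The second
factor is a nonzero \(\FF\)-vector space.  Therefore \(s=d\), and after a
change of basis \(\FF^s=\R^d\otimes\FF\).

The proper \(H\)-invariant \(\FF\)-subspaces of \(\R^d\otimes\FF\) are \(0\),
\(e_1\FF\), and \(W\otimes\FF\).  As a representation of \(H\), the span of the
proper invariant face \(F_i\) is accordingly
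\[
 0,\qquad \R,\qquad\text{or}\qquad
 \operatorname{Sym}^2W\oplus(\Lambda^2W)^{\oplus(\dim_\R\FF-1)}.
\]
None of these contains \(W\), because \(W^{\otimes3}\) has no nonzero
\(H\)-invariant tensor.  To see this, take any entry of such a tensor.  Some
index occurs in it an odd number of times.  Reversing that coordinate together
with an unused one changes the sign of the entry, so the entry is zero.  By
Lemma~\ref{lem:average}, \(\xi_i\in\Span F_i\).  Its \(W\)-isotypic component
\(\delta_i\) is therefore zero, as claimed.

For the construction, use in each Lorentz factor the arrow matrix \cite{AG}
\[
 \Arw(u)=\begin{pmatrix}u_0&\bar u^T\\ \bar u&u_0I\end{pmatrix}.
\]
It is positive semidefinite exactly when \(u\) lies in the Lorentz cone.  At
\(u=e_0+\theta\) with \(\|\theta\|=1\), its kernel is \(\R(e_0-\theta)\).  Hence
its range is \(\tan(u)\) at every point of the cone.  Put
\[
 \Tan=\{(u,Se_0):S=S^T,\ \Arw(u)+S\succeq0,\ \Arw(u)-S\succeq0\}.
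\]
Rotations act on the two matrix blocks by conjugation and fix \(e_0\), so the
description is equivariant.  The inequalities force \(\Arw(u)\succeq0\) and put
the range of \(S\) inside that of \(\Arw(u)\).  This gives \ref{T:contain}.
For \(u\neq0\) and \(z\in\tan(u)\), the matrix
\[
 S=\frac{zu^T+uz^T}{u_0}-\frac{z_0\,uu^T}{u_0^2}
\]
satisfies \(Se_0=z\) and has range in \(\tan(u)\).  So
\(\Arw(Mu)\pm S\succeq0\) for large \(M\), which gives \ref{T:rescale}.
Corollary~\ref{cor:lift} completes the proof.
\end{proof}

\subsection{Invariance under all automorphisms}

The Lorentz group contains boosts, and a boost through the imaginary angle
\(\mathrm i\pi\) is a real map that sends \(\Lcone_n\) to \(-\Lcone_n\).  We
show that this map preserves every matrix block that is too small to contain a
spin representation.  Such blocks cannot distinguish the cone from its
negative.

Let \(G_1=\SO^0(1,n-1)\) act on a factor \(\Lcone_n\) of \(K\).  Let \(G_2\) be
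either a second copy of this group acting on another factor \(\Lcone_n\), or
the trivial group.  Put \(G=G_1\times G_2\).  Let \(B_j\) be the element \(B\)
in the Lie algebra of \(G_j\), with \(B_2=0\) if \(G_2\) is trivial.

By \ref{R:group}, we can define \(\sigma_j\) on every finite-dimensional
representation of \(G\) as multiplication by \((-1)^l\) on the
\(l\)-eigenspace of \(B_j\).  These operators commute with equivariant linear
maps and respect tensor products.  Hence \eqref{eq:invariance} remains true
with \(\sigma_j\) in place of \(g\).  Also \(\sigma_j-I\) is a polynomial in
\(B_j\) without constant term, so \(\sigma_j\Aff\subseteq\Aff\).

Put \(u=e_0+e_1\), so that \(Bu=u\) and \(Be_2=0\).  Write \(x^1,x^2\) for the
components of \(x\) in the chosen factors, and consider
\begin{equation}
 \inf\{\langle e_2,x^1\rangle:
 \langle u,x^1\rangle+\langle u,x^2\rangle=0,\ x\in K\}.
 \label{eq:test2}
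\end{equation}
The value is zero.  Here and below, second components are omitted if \(G_2\) is
trivial.

\begin{lemma}[Sign reversal]
\label{lem:reversal}
Take a \(G\)-invariant exact extended dual.  Suppose that it is in SOCP form,
or that \(n\geq12\) and all its blocks have rank below
\(2^{\lfloor(n-3)/2\rfloor}\).  Then \eqref{eq:test2} has an optimal dual point
\(\xi\) such that \(\delta=\frac12(\sigma_1\xi+\sigma_2\xi)\) satisfies
\[
 \delta\in\Aff,\qquad\beta(\delta)=0,\qquad\gamma(\delta)=(e_2,0),
\]
and every block falls under one of the following cases:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.6em]
\item \(\xi_i\in\inter C_i\);
\item \(\delta_i=0\);
\item \(G\) acts trivially on \(Z_i\), so that \(\delta_i=\xi_i\);
\item \(C_i\) is a matrix cone and \(\delta_i\in C_i\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(\zeta\) be any optimal dual point and put \(a=\exp(B_1+B_2)\in G\).  This
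element fixes the objective of \eqref{eq:test2} and rescales its equation.
Hence \(\xi=\frac12(\zeta+a\zeta)\) is also optimal.  The three displayed
properties follow from the properties of \(\sigma_j\) above.

A connected semisimple group acts trivially on a scalar block.  On an
exceptional block, the subgroup \(\SO(n-1)\) of \(G_j\) acts trivially by
\ref{S:exceptional}.  So does \(G_j\), because \(\mathfrak{so}(1,n-1)\) is
simple.  These blocks fall under (iii).

Consider a Lorentz block.  By \ref{S:lorentz} and semisimplicity, \(G\)
preserves its Lorentzian quadratic form.  If \(B_1\) and \(B_2\) both act as
zero, simplicity gives (iii).  Suppose that \(B_1\) does not act as zero; the
other case is symmetric.  The eigenvectors of \(B_1\) with positive eigenvalue
span a subspace on which the form vanishes.  Such a subspace has dimension at
most one, and the same holds for the negative eigenvalues.  By \ref{R:group},
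\[
 Z_i=\ell_+\oplus\ell_-\oplus\ker B_1,
\]
where \(\ell_\pm\) are isotropic eigenlines with eigenvalues \(\pm1\).  The
kernel is orthogonal to both lines for the Lorentzian form.  So the form is
definite on the kernel, and the kernel meets \(C_i\) only in zero.

The group \(G_2\) commutes with \(B_1\) and preserves these three spaces.  It
acts trivially on the two lines.  On the kernel, \(B_2\) is skew for a definite
form and is diagonalizable over \(\R\), so it is zero there too.  Thus
\(B_2=0\) and \(\sigma_2=I\) on \(Z_i\).  If \(\xi_i\) is not interior, then
\(\zeta_i\) and \(a\zeta_i\) lie on a common ray.  So \(\zeta_i\) is zero or an
eigenvector of \(a\) in \(C_i\).  It follows that \(\xi_i\) lies in \(\ell_+\)
or \(\ell_-\).  Then \(\sigma_1\xi_i=-\xi_i\), and (ii) holds.

Finally, consider a matrix block of order \(s\), with \(\rho\) as in
\ref{S:matrix}.  Since \(2s<2^{\lfloor(n-1)/2\rfloor}\), fact \ref{R:spin}
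gives a spectral decomposition \(\rho(B_j)=\sum_{l\in\mathbb Z}l\,\Pi_l\).  The
projections \(\Pi_l\) are real polynomials in \(\rho(B_j)\), so they are
matrices over \(\FF\).  The operator
\(S\mapsto\rho(B_j)S+S\rho(B_j)^*\) multiplies \(\Pi_lS\Pi_{l'}^*\) by
\(l+l'\).  Therefore
\[
 \sigma_jS=RSR^*,\qquad R=\sum_l(-1)^l\Pi_l.
\]
Both \(\sigma_1\) and \(\sigma_2\) preserve \(C_i\), and (iv) holds.
\end{proof}

\begin{theorem}[The rank needed for full invariance]
\label{thm:full}
Suppose that the largest factor of \(K\) is \(\Lcone_n\) with \(n\geq3\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item No \(\Aut(K)\)-invariant exact extended dual is in SOCP form.
\item Let \(n\geq12\), and take an \(\Aut(K)\)-invariant exact extended dual.
If \(K\) has two factors \(\Lcone_n\), or if the multipliers are scalar, then
some block has rank at least \(2^{\lfloor(n-3)/2\rfloor}\).
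\item There is an \(\Aut(K)\)-invariant exact extended dual with scalar
multipliers whose blocks all have rank at most \(2^{\lfloor(n+1)/2\rfloor}\).
\end{enumerate}
\end{theorem}

\begin{proof}
For part (a), suppose that such a dual exists.  Apply Lemma~\ref{lem:reversal}
with \(G_2\) trivial, and let \(X=e_2e_1^T-e_1e_2^T\).  The vector
\(X\delta\in\Aff_0\) vanishes on the blocks in cases (ii) and (iii).  So
\(\xi'=\xi-\varepsilon X\delta\) lies in \(C\cap\Aff\) for small
\(\varepsilon>0\), and \(\beta(\xi')=0\).  The columns of \(Y(\xi)\) and
\(Y(\delta)\) are multiples of \((u,0)\).  Those of \(Y(\xi')\) therefore lie
in the span of \((u,0)\) and \((Xu,0)=(e_2,0)\).  The point \(x=e_0-e_1\)
satisfies both, but
\(\langle\gamma(\xi'),x\rangle=\langle e_2+\varepsilon e_1,x\rangle
=-\varepsilon\).  This contradicts \eqref{eq:sound}.

For part (b), suppose that all blocks have smaller rank.  First let \(K\) have
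two factors \(\Lcone_n\), and apply Lemma~\ref{lem:reversal} with \(G_2\)
nontrivial.  Let \(g\in G\) act in both factors as the rotation
\(e_1\mapsto e_2\), \(e_2\mapsto-e_1\).  Put
\[
 \xi'=(1-\varepsilon)\,g\xi+\varepsilon\delta .
\]
In case (i) the point \(g\xi_i\) is interior, and in the other cases
\(\delta_i\in C_i\).  Hence \(\xi'\in C\cap\Aff\) for small \(\varepsilon>0\),
and \(\beta(\xi')=0\).  We have \(\sigma_1(u,u)=(-u,u)\) and
\(\sigma_2(u,u)=(u,-u)\).  So the columns of \(Y(g\xi)\) and of \(Y(\delta)\)
are multiples, respectively, of the equations
\[
 \langle e_0+e_2,x^1\rangle+\langle e_0+e_2,x^2\rangle=0,
 \qquad
 \langle u,x^1\rangle-\langle u,x^2\rangle=0.
\]
The point with \(x^1=x^2=e_0-e_2\) satisfies both.  Yet
\[
 \langle\gamma(\xi'),x\rangle
 =\langle-(1-\varepsilon)e_1+\varepsilon e_2,\ e_0-e_2\rangle=-\varepsilon,
\]
contrary to \eqref{eq:sound}.  If instead the multipliers are scalar, take
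\(G_2\) trivial.  Then \(Y(\sigma_1\xi)=-Y(\xi)\), so \(Y(\delta)=0\).  The same
\(\xi'\) and the point \(e_0-e_2\) give the contradiction.

For part (c), we combine the Clifford representation of a Lorentz cone with
Ramana's description of semidefinite tangent spaces
\cite{Ramana}, \cite[equation~(2.7)]{Pataki}.  It suffices to treat one factor,
which we again call \(\Lcone_n\).  Put \(s=2^{\lfloor(n-1)/2\rfloor}\).  There
are anticommuting traceless Hermitian \(s\times s\) matrices
\(\Gamma_1,\ldots,\Gamma_{n-1}\) that square to \(I\) and generate the full
complex matrix algebra \cite[Lecture~20]{FH}.  Put
\(\Gamma(v)=v_0I+\sum_av_a\Gamma_a\).  Its eigenvalues are
\(v_0\pm\|\bar v\|\), and \(\tr(\Gamma(v)\Gamma(x))=s\langle v,x\rangle\).
Define
\[
 \Tan=\left\{(v,z):
 \begin{pmatrix}\Gamma(v)&D\\D^*&R\end{pmatrix}\succeq0
 \ \text{ and }\ D+D^*=\Gamma(z)\ \text{ for some }D,R\right\}.
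\]
A suitable Hermitian \(R\) exists exactly when \(v\in\Lcone_n\) and the range
of \(D\) lies in the range of \(\Gamma(v)\).

Let \((v,z)\in\Tan\) and \(x\in\Lcone_n\cap v^\perp\).  The positive
semidefinite matrices \(\Gamma(x)\) and \(\Gamma(v)\) are orthogonal, so their
product is zero.  Hence \(\Gamma(x)D=0\), and \(\langle z,x\rangle=0\).  This is
\ref{T:contain}.

Let \(z\in\tan(v)\), and let \(P\) project orthogonally onto the kernel of
\(\Gamma(v)\).  We claim that \(P\Gamma(z)P=0\).  This is clear if \(v\) is zero
or interior.  If \(v=v_0(e_0+\theta)\) with \(\|\theta\|=1\), then
\(P=\frac12\Gamma(e_0-\theta)\) and \(z=z_0(e_0+\theta)+p\) with \(p\in E\)
orthogonal to \(\theta\).  The claim follows from \(\Gamma(e_0+\theta)P=0\) and
\(P\Gamma(p)=\Gamma(p)(I-P)\).  Now \(D=\frac12(I-P)\Gamma(z)(I+P)\) has the
required range, and \(D+D^*=\Gamma(z)-P\Gamma(z)P=\Gamma(z)\).  This is
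\ref{T:rescale}.

Each \(g\in\Aut(\Lcone_n)^0\) has a matrix \(S_g\) with
\(\Gamma(gv)=S_g\Gamma(v)S_g^*\) for all \(v\).  Indeed, the group is generated
by positive scalings and coordinate boosts, and \(\exp(t\Gamma_a/2)\)
implements the boost in the plane of \(e_0\) and \(e_a\).  This is the spin
representation.  The matrix \(S_g\) is unique up to a scalar of modulus one,
because the \(\Gamma_a\) generate the full matrix algebra.  So congruence by
\(\operatorname{diag}(S_g,S_g)\) is an action of the group itself, and it makes
the lift equivariant.  The block has rank \(2s\), and
Corollary~\ref{cor:lift} applies.
\end{proof}

\subsection{Infeasibility certificates}

An \emph{extended infeasibility system} for \(K\) is defined like an extended
dual, without \(\beta\) and \(\gamma\).  It assigns to \((A,b)\) the system
\begin{equation}
 \xi\in C\cap\Aff,\qquad Y(\xi)=[A\ \ b]^T\Lambda.
 \label{eq:farkas}
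\end{equation}
It is \emph{exact} if, for all data, \eqref{eq:farkas} is solvable precisely
when \(Ax=b\), \(x\in K\) is not.  Invariance and SOCP form are defined as
before.

Exact duals yield such systems, but a system need not come from a dual.  So a
lower bound needs a separate argument.  We start from the weakly infeasible
instance of \cite[Example~3.8]{Hu} and move its certificate by a complex
rotation.

\begin{theorem}[Rotation-invariant infeasibility certificates]
\label{thm:farkas}
The cone \(K\) has a \(\Rot(K)\)-invariant exact extended infeasibility system
in SOCP form if and only if every factor has dimension at most three.
\end{theorem}

\begin{proof}
Suppose that all factors have dimension at most three.  We homogenize as in
\cite{LP,Hu}.  The program
\[
 \inf\{-\tau:Ax-\tau b=0,\ (x,\tau)\in K\times\R_+\}
\]
has value zero if \(Ax=b\), \(x\in K\) is infeasible, and value \(-\infty\)
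otherwise.  Its dual from Corollary~\ref{cor:norotation} is therefore feasible
exactly in the first case.  In that dual, the objective vector is fixed and
rotation invariant, and the last row of \(Y\) must vanish.  Absorb these two
conditions into \(\Aff\), delete that row, and change the sign of the row that
belongs to \(\tau\).  The result is an invariant system of the form
\eqref{eq:farkas}.

Conversely, suppose that a system exists and that some factor has dimension at
least four.  Let \(G=\SO(3)\) act on \(e_1,e_2,e_3\) in that factor, and let
\(H\) be the circle group that fixes \(e_1\).  The equations
\[
 \langle e_0+e_1,x\rangle=0,\qquad\langle e_2,x\rangle=1
\]
have no solution in \(K\).  Let \(\xi\) solve \eqref{eq:farkas} for them, and
define \(\bar\xi\) and the tight blocks by averaging over \(H\).

Extend all linear maps and the inner product complex-linearly.  Put
\(w=e_2+\mathrm ie_3\) and \(X=we_1^T-e_1w^T\in\mathfrak g\otimes\CC\).  Then
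\(Xe_1=w\), \(Xe_2=-e_1\), and \(Xw=0\).  For \(\varepsilon>0\),
\[
 e^{\varepsilon X}(e_0+e_1)=e_0+e_1+\varepsilon w,\qquad
 e^{\varepsilon X}e_2=e_2-\varepsilon e_1-\tfrac12\varepsilon^2w.
\]
The products of these two vectors with
\(x_\varepsilon=\varepsilon^{-1}(e_0-e_1)\in K\) are \(0\) and \(1\).  The
identity for \(Y\) in \eqref{eq:invariance} extends to \(e^{\varepsilon X}\),
by differentiating, complexifying, and exponentiating.  Hence
\(x_\varepsilon\) satisfies all columns of \(Y(e^{\varepsilon X}\xi)\).  Since
\(x_\varepsilon\) is real and fixed by \(H\), it also satisfies all columns of
\(Y(\xi^\varepsilon)\), where
\[
 \xi^\varepsilon=\operatorname{Re}\int_Hh\,e^{\varepsilon X}\xi\,dh.
\]

We have \(\xi^\varepsilon\in\Aff\), because \(X^l\xi\in\Aff_0\otimes\CC\) for
\(l\geq1\).  As \(\varepsilon\to0\), the point \(\xi^\varepsilon\) tends to
\(\bar\xi\).  So for small \(\varepsilon\) it lies in \(C_i\) on every block
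that is not tight.  On a tight block, \(H\) fixes \(\xi_i\) by
Lemma~\ref{lem:average}.  Write \(hw=\omega(h)w\), where \(\omega\) is an
injective character of the circle \(H\).  Then \(hXh^{-1}=\omega(h)X\), and
\[
 \int_Hh\,X^l\xi_i\,dh=\Bigl(\int_H\omega(h)^l\,dh\Bigr)X^l\xi_i=0
 \qquad(l\geq1).
\]
Thus \(\xi^\varepsilon_i=\xi_i\in C_i\).  Therefore \(\xi^\varepsilon\) solves
\eqref{eq:farkas} for the equations given by the columns of
\(Y(\xi^\varepsilon)\).  These equations have the solution
\(x_\varepsilon\in K\), which contradicts exactness.
\end{proof}

\section{Relation to existing exact duals and lower bounds}
\label{sec:related}

Hu's dual is \eqref{eq:pataki} with a tangent lift that has conic variables for
each coordinate plane.  Corollary~\ref{cor:norotation} shows that some such
choice of directions is necessary.  The reason is visible in
Lemma~\ref{lem:average}.  A proper face of a Lorentz block is at most a ray, so
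it cannot carry the rotations of a tangent space.  Requiring rotation
invariance thus changes the answer to the question of P\'olik and Terlaky
\cite{PT} for extended duals from yes to no, as soon as a factor has dimension
four.

Three comparisons locate the lower bounds.
\begin{enumerate}[leftmargin=2.2em]
\item The bounds in \cite{Yannakakis,KPT,FSP} concern finite groups.  Finite
symmetry can always be imposed by copying variables, as in
Corollary~\ref{cor:lift}, so it affects only size.  In
Theorems~\ref{thm:compact} and~\ref{thm:farkas}, continuous symmetry affects
existence.
\item Fawzi \cite{Fawzi} and Saunderson \cite{Saunderson} use the small faces
of Lorentz cones to show that certain cones have no SOCP lift at all.  Here an
SOCP formulation of polynomial size exists, so any obstruction must use the
group.
\item Spin representations give exponential sizes elsewhere in semidefinite
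optimization.  Netzer and Thom \cite{NetzerThom} use Clifford algebras to study
determinantal representations of powers of quadratic polynomials.  Saunderson,
Parrilo, and Willsky \cite{SPW} use spin representations to describe the convex
hull of the rotation matrices, and bound its equivariant lifts through the
parity polytope.  Theorem~\ref{thm:full} applies to systems that may also use
Lorentz blocks and free variables without limit.  Its proof needs boosts:
by Theorem~\ref{thm:rotation}, rotations alone force only linear rank.
\end{enumerate}

The lower bounds for duals use exactness only on instances with at most two
equations.  They therefore also hold when the extended dual is chosen
separately for each number \(m\geq2\) of equations.

The results are confined to the model of Section~\ref{sec:setting}.  They do
not cover formulations in which the data enter in other ways, for example
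through copies of the primal constraints or through a frame built from the rows
of \(A\).  Nor do they cover blocks that are not symmetric cones.  We have not
tried to lower the threshold \(n\geq12\).  Theorem~\ref{thm:full}(b) makes no
claim when the largest factor occurs once and the multipliers are not scalar.

\section{Conclusion}

An exact extended dual for SOCP can use only Lorentz cones, but it must then
give up rotation invariance unless every cone has dimension at most three.  The
compact connected symmetry that it can keep consists of multiplication by
complex and quaternionic unit scalars.  For two cones of dimension \(n\geq12\),
keeping the rotations requires matrix blocks of order \(n\), and keeping all
automorphisms requires order \(\Theta(2^{n/2})\).  Within this class of duals,
Hu's choice of coordinates is therefore essential, both for staying in SOCP and
in the sense that a fully invariant formulation cannot have polynomial size.

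\end{document}
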